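# Switching Linear Least Squares Prediction of All Orders: Length-Independent Regret in Quasi-Linearly Many Operations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential estimation, under square-error loss, of an individual sequence from its own past or from a tapped delay line fed by another sequence. All signals lie in $[-1,1]$. A competitor cuts the data into $k+1$ segments and applies to segment $i$ a linear filter $w_i$ of any order $p_i$, with loss $L_i$ and total loss $L$. For each fixed $\epsilon>0$, we construct one strongly sequential algorithm whose regret against every competitor is at most**
$$(1+\epsilon)\Big\{\sum_i p_i\ln\big[(1+L_i/p_i)(1+\|w_i\|^2)\big]+2k\ln(1+L/k)\Big\}+O_\epsilon\Big(\sum_i p_i\Big).$$
**The data length $n$ does not appear. The algorithm has no delay and uses $O_\epsilon(n\log^{13}n)$ exact real operations in total, whatever the orders. For a common order $p$, norms at most one, and a loss budget $m$ per segment with $\ln(m/p)/\ln\ln m\to\infty$, we show that this regret is min–max optimal within a factor $1+\epsilon+o(1)$, uniformly in $k$. When a sequence is predicted from its own past, the dependence on $\|w_i\|$ can be replaced by an additive $O(p_i^2)$.**

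***Index Terms*—Displacement structure, prediction, small-loss regret, transition diagram, universal.**

## I. Introduction

Kozat and Singer [1] showed that a sequential algorithm can compete with every piecewise linear regressor of a given order $p$. Their algorithm places a recursive least squares (RLS) filter at each state of the transition diagram of Willems [2]. For unit amplitudes and $k$ transitions, its regret is essentially
$$(k+1)p\ln(n/k)+2k\ln(n/k),$$
plus a penalty on the coefficients.

Their paper leaves several questions open. The algorithm updates $n$ filters of order $p$ at time $n$, and the pruned version proposed for practice has no guarantee. The paper contrasts the $O(L)$ excess loss of Herbster and Warmuth [3] with $O(\ln L)$, yet its own bound grows with $n$ even when the competitor makes no error. Finally, its lower bound accounts only for the first term above.

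Other work treats these questions separately. Fixed pruning schedules keep $O(\log n)$ filters but lose a logarithmic factor in the regret [4]–[6]. With $n^\gamma$ filters, the loss is a factor $O(1/\gamma)$ [6]. See [7], [8] for recent accounts. Regret logarithmic in the competitor's loss is known for switching among finitely many experts [9] and for a static regressor in a bounded set [10]. Restarts driven by the accumulated loss [11] extend the latter result to intervals, with a product of logarithms [12]. When applied to regression, these methods spend at least order $p$ operations per sample. A lattice can mix all orders up to $M$ at cost $O(M)$ [13], and block updating brings a single RLS filter below linear cost [14].

We answer the three questions together. We replace $n$ by the competitor's loss, keep both coefficients to within a factor $1+\epsilon$, and prove that neither can be lowered. The order may change between segments and has no upper limit. The amortized cost per sample is nevertheless polylogarithmic. Thus competing with all switching predictors takes asymptotically fewer operations than running one direct-form filter of order $n^{0.01}$. To our knowledge, the regret bound is new even without a limit on computation.

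The main device is a rule for merging states of the diagram. A merged state restarts from the least squares solution of its youngest member, with a covariance enlarged in the directions seen by the older members. We show that any older member is either represented by this filter or unnecessary for the regret bound. The merged filter is a fixed rational function of two data covariance matrices, so it retains the shift structure needed for fast computation.

Several ingredients have precedents. Posterior merging is used for changepoint detection in [15]. Our treatment of unnecessary states resembles the pruning argument of [16], and our count of states follows the idea of smooth histograms [17]. The auxiliary filters follow [4], [5], and the loss-driven clock follows [9], [11].

Section II proves the upper and lower bounds and gives the implementation. Section III removes the coefficient penalty for prediction. The results are asymptotic: the constants are large, and we make no claim about finite-precision arithmetic.

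## II. Switching Linear Regression

Let $|x[t]|\le1$ and $|y[t]|\le1$, with both sequences zero for $t\le0$. Other known amplitudes reduce to this case by scaling. At time $t$, an algorithm sees $y[t]$, estimates $x[t]$, and then sees $x[t]$. *Prediction* is the case $y[t]=x[t-1]$. For order $p$, put
$$\vec y[t]=[y[t],\ldots,y[t-p+1]]^T,\qquad L_{s,t}(w)=\sum_{\tau=s+1}^t\big(x[\tau]-w^T\vec y[\tau]\big)^2 .$$

A competitor consists of times $0=t_0<\cdots<t_{k+1}=n$ and vectors $w_i\in\mathbb R^{p_i}$, $p_i\ge1$, for $0\le i\le k$. Its losses are $L_i=L_{t_i,t_{i+1}}(w_i)$ and $L=\sum_iL_i$. The regret $R$ is the algorithm's total squared error minus $L$. We read $k\ln(1+L/k)$ as zero when $k=0$.

An *operation* is an exact real arithmetic operation, a comparison, or an evaluation of an elementary function. We write $\|v\|_P^2=v^TPv$. Constants $C$ are absolute, constants $C_\epsilon$ depend only on $\epsilon$, and both may change from line to line.

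**Theorem 1:** *For every $\epsilon>0$ there is a deterministic sequential algorithm, depending only on $\epsilon$, such that for all $n$, all sequences as above, and all competitors,*
$$R\le(1+\epsilon)\left\{\sum_{i=0}^k p_i\ln\left[\Big(1+\frac{L_i}{p_i}\Big)\big(1+\|w_i\|^2\big)\right]+2k\ln\Big(1+\frac Lk\Big)\right\}+C_\epsilon\sum_{i=0}^kp_i. \tag{1}$$
*It processes the first $n\ge2$ samples in at most $C_\epsilon n\log^{13}n$ operations.*

*If instead the regressors are arbitrary vectors in $[-1,1]^p$ and all $p_i=p$, then (1) is attained with $C_\epsilon np^2\log^{10}n$ operations.*

*Proof of Theorem 1:* We prove (1) here and count operations in Section II-A. It suffices to take $\epsilon\le1/4$ and obtain a factor $1+C\epsilon$.

**Step 1: A single filter.** A *filter* is a pair $(c,P)$ with $c\in\mathbb R^p$ and $P\succ0$. Given $\vec y$, it computes
$$\mu=c^T\vec y,\qquad \gamma=(1+\vec y^TP^{-1}\vec y)^{-1},\qquad h=1-\gamma .$$
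Its output $\xi$ is $\gamma\mu$ clipped to $[-1,1]$, as in [18], [19]. After seeing $x$, it makes the RLS update
$$P^+=P+\vec y\vec y^T,\qquad c^+=c+\gamma(x-\mu)P^{-1}\vec y.$$
We have $\det P^+=\gamma^{-1}\det P$. Completing the square gives, for all $w$,
$$\|w-c\|_P^2+(x-w^T\vec y)^2=\|w-c^+\|_{P^+}^2+\gamma(x-\mu)^2. \tag{2}$$
Also,
$$(x-\xi)^2\le(x-\gamma\mu)^2=\gamma(x-\mu)^2+h(x^2-\gamma\mu^2).$$
Since $\gamma\mu^2\ge\xi^2$, it follows that
$$(x-\xi)^2\le\gamma(x-\mu)^2+h\min\{1,2|x-\xi|\}. \tag{3}$$

For $\lambda>0$, define
$$A_{s,t}=\sum_{\tau=s+1}^t\vec y[\tau]\vec y[\tau]^T,\qquad B_{s,t}=\lambda I+A_{s,t},\qquad Q_{s,t}(w)=L_{s,t}(w)+\lambda\|w\|^2.$$
Let $c_{s,t}$ minimize $Q_{s,t}$. The filter started from $(0,\lambda I)$ after sample $s$ equals $(c_{s,t},B_{s,t})$ after sample $t$. Its value of $h$ at time $\tau$ is $h^0[\tau]=\vec y[\tau]^TB_{s,\tau}^{-1}\vec y[\tau]$.

**Lemma 1:** *Let $\varphi(N)=p\ln(1+N/\lambda)$. Any $N$ of the numbers $h^0[\tau]$ sum to at most $\varphi(N)$. If $\sum_\tau e[\tau]^2=E$, then*
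$$\sum_\tau h^0[\tau]\min\{1,2|e[\tau]|\}\le\varphi(E+1)+2p .$$

*Proof:* Deleting the unselected samples from $B_{s,\tau}$ can only increase the selected $h^0[\tau]$. After this deletion, $1-\gamma\le\ln(1/\gamma)$ bounds their sum by
$$\ln\det\Big(I+\lambda^{-1}\sum_{\rm selected}\vec y\vec y^T\Big)\le\varphi(N),$$
where we used $\|\vec y\|^2\le p$.

Now arrange the numbers $\min\{1,2|e[\tau]|\}$ as $\omega_1\ge\omega_2\ge\cdots$. Summation by parts bounds the required sum by $\sum_i\omega_i(\varphi(i)-\varphi(i-1))$. Let $N=\lfloor E\rfloor+1$. The first $N$ terms contribute at most $\varphi(N)$. By Cauchy–Schwarz, the rest contribute at most
$$2\sqrt E\,\Big(p^2\int_N^\infty z^{-2}dz\Big)^{1/2}\le2p.\qquad\blacksquare$$

The first assertion, with (2) and (3), recovers the familiar bound for this filter:
$$\sum_{\tau=s+1}^t(x[\tau]-\xi[\tau])^2\le\min Q_{s,t}+p\ln\big(1+(t-s)/\lambda\big). \tag{4}$$
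The second assertion will remove the data length.

**Step 2: The algorithm for one switching rate.** Let $\mathcal G=\{\lfloor(1+\epsilon)^i\rfloor:i\ge0\}$. It meets $[N,(1+\epsilon)N]$ for every positive integer $N$. Fix $j\in\mathcal G$ and put $\alpha=e^{-j}$.

Algorithm $\mathcal A_j$ keeps filters with weights $q$ and outputs
$$\hat x=\frac12\ln\frac{\sum q\,e^{-(1-\xi)^2/2}}{\sum q\,e^{-(1+\xi)^2/2}}\in[-1,1], \tag{5}$$
or zero if it has no filters. Vovk's mixability theorem for the square loss [18] states that
$$\sum q\,e^{-(x-\xi)^2/2}\le e^{-(x-\hat x)^2/2}\sum q\qquad\text{for all }|x|\le1.$$
We update the weights by
$$q\leftarrow q\exp\Big\{\tfrac12\big[(1-\alpha)(x-\hat x)^2-(x-\xi)^2\big]\Big\}. \tag{6}$$
This multiplies their total by at most $e^{-\alpha(x-\hat x)^2/2}$. Let $\hat L_{s,t}$ be the loss of $\mathcal A_j$ on $(s,t]$, and put $\tilde L_{s,t}=(1-\alpha)\hat L_{s,t}$.

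The filters are organized into *diagrams*, one for each $(p,\beta)\in\mathcal G^2$. For arbitrary vector regressors, only the given $p$ is used. A diagram has parameters
$$\lambda=pe^{-\beta},\qquad U=p\beta+j,\qquad \ell=\ell(t)=\ell_0+\lceil\log_2t\rceil ,$$
where the integer $\ell_0\ge2$ is chosen in Step 5.

*Starts.* The first start $s_1$ is the first multiple of $p$ with $\hat L_{0,s_1}\ge\epsilon p\beta$. The start $s_{i+1}$ is the first subsequent multiple of $p$ with $\hat L_{s_i,s_{i+1}}\ge p$. A sample costs at most $4$. Hence the loss before the first start is at most $\epsilon p\beta+4p$, and the loss since the latest start never exceeds $5p$.

*New filters.* At $s_i$, create a *main* filter $(0,\lambda I)$ and an *auxiliary* filter $(0,\lambda i^{-8}I)$. Give each the weight
$$\pi(s_1)=\frac1{32p^2\beta^2},\qquad \pi(s_i)=\frac{\alpha}{32p^2\beta^2}\quad(i\ge2).$$
The auxiliary filter is deleted at $s_{i^+}$, where $i^+$ is $i$ plus the largest power of two dividing $i$.

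*Merging.* Each main filter represents a *group* of starts whose indices form a dyadic interval $\{i2^r+1,\ldots,(i+1)2^r\}$. A new main filter represents only its own start. At each start $t$, merge two groups whenever they are the two halves of a dyadic interval whose first and last starts $a,b$ satisfy
$$\ln\det B_{a,t}-\ln\det B_{b,t}\le p\beta\ell^{-6}. \tag{7}$$
Repeat until no such pair remains. In a merge, add the two weights and replace the two filters by
$$c=c_{b,t},\qquad P=B(B+\ell^4D)^{-1}B,\qquad\text{where } B=B_{b,t},\quad D=A_{a,b}+\ell^{-6}\lambda I. \tag{8}$$

This defines $\mathcal A_j$. Consecutive starts of a diagram are separated by loss at least one, so the total weight never exceeds
$$\sum_{p,\beta\ge1}\frac{2}{32p^2\beta^2}\Big(1+\frac{\alpha}{1-e^{-\alpha/2}}\Big)<1.$$

The *path* of a start $s$ uses, at each time, the main filter whose group contains $s$. If its loss on $(s,t]$ is $E$, its weight at time $t$ is at least $\pi(s)e^{(\tilde L_{s,t}-E)/2}$. Therefore
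$$\tilde L_{s,t}+2\ln\pi(s)\le E. \tag{9}$$
The same inequality holds for an auxiliary filter during its lifetime.

**Step 3: A coarse bound.** Fix a diagram.

**Lemma 2:** *There is an absolute $C_1\ge1$ with the following property. Put $\ell=\ell(t)$ and $K=C_1U\ell^2$. For every start $s$, every $t'\in[s,t]$, and every $w$,*
$$\tilde L_{s,t'}\le L_{s,t'}(w)+\tfrac12\ell^{-6}\lambda\|w\|^2+K .$$

*Proof:* The part of $(s,t']$ preceding the start with index $\ell$ costs at most $5p\ell$. Any remaining part begins at a start with index $i\ge\ell$. Cover it by the lifetimes of the auxiliary filters $i,i^+,i^{++},\ldots$. The power of two dividing the index increases each time, and all indices used are at most $t$. There are thus at most $\ell$ pieces.

By (4) and (9), the excess of $\tilde L$ over the loss of $w$ on a piece is at most
$$\lambda\ell^{-8}\|w\|^2+p\ln(1+t^9/\lambda)+2j+2\ln(32p^2\beta^2)\le\lambda\ell^{-8}\|w\|^2+CU\ell .$$
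Summing over the pieces proves the lemma. ∎

**Step 4: The cost of a merge.** Call a start $s$ *relevant at $t$* if $\min Q_{s,t}\le\tilde L_{s,t}+K$. This notion is used only in the analysis.

**Lemma 3:** *Let $s$ belong to a group formed at time $t$, with filter $(c,P)$ given by (8). Then*
$$P\preceq B_{s,t},\qquad \ln\det B_{s,t}-\ln\det P\le3U\ell^{-2}. \tag{10}$$
*If $s$ is relevant at $t$, then for every $w$,*
$$\|w-c\|_P^2\le\|w-c_{s,t}\|_{B_{s,t}}^2+3C_1U\ell^{-2}. \tag{11}$$

*Proof:* Since $P^{-1}=B^{-1}+\ell^4B^{-1}DB^{-1}$, we have
$$P\preceq B\preceq B_{s,t}\preceq B_{a,t}.$$
Let $z_1,\ldots,z_p$ be the eigenvalues of $B^{-1/2}A_{a,b}B^{-1/2}$. Condition (7) says that $\sum\ln(1+z_i)\le p\beta\ell^{-6}$. Using $B\succeq\lambda I$,
$$\ln\frac{\det B}{\det P}\le\sum_i\ln(1+\ell^4z_i+\ell^{-2})\le\ell^4\sum_i\ln(1+z_i)+p\ell^{-2}\le2p\beta\ell^{-2}.$$
Adding (7) gives (10).

For (11), put $\bar c=c_{s,t}$ and $g=B(\bar c-c)$. The vector $\bar c$ minimizes $L_{s,b}+Q_{b,t}$, so $\nabla L_{s,b}(\bar c)=-2g$. Thus, for every $v$,
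$$L_{s,b}(\bar c+v)=L_{s,b}(\bar c)-2g^Tv+v^TA_{s,b}v .$$
Apply Lemma 2 on $(s,b]$ with $\bar c+v$, and on $(b,t]$ with $\bar c$. Relevance gives
$$L_{s,t}(\bar c)+\lambda\|\bar c\|^2\le L_{s,b}(\bar c+v)+L_{b,t}(\bar c)+\tfrac12\ell^{-6}\lambda\big(\|\bar c+v\|^2+\|\bar c\|^2\big)+3K .$$
The penalty on the right is at most $\lambda\|\bar c\|^2+\ell^{-6}\lambda\|v\|^2$. Since $A_{s,b}\preceq A_{a,b}$, we obtain $2g^Tv-v^TDv\le3K$ for all $v$. Maximizing over $v$ yields
$$g^TD^{-1}g\le3K .$$

For positive definite $S_1,S_2$, the formula $\|u\|_{S^{-1}}^2=\max_v(2u^Tv-v^TSv)$ implies
$$\|u_1+u_2\|^2_{(S_1+S_2)^{-1}}\le\|u_1\|^2_{S_1^{-1}}+\|u_2\|^2_{S_2^{-1}}.$$
Take $u_1=w-\bar c$, $u_2=B^{-1}g$, $S_1=B^{-1}$, and $S_2=\ell^4B^{-1}DB^{-1}$. Then
$$\|w-c\|_P^2\le\|w-\bar c\|_B^2+3K\ell^{-4},$$
which proves (11). ∎

**Step 5: Regret on an interval.** Set $\ell_0=\lceil(3+3C_1)/\epsilon\rceil$. We claim that, for all $0\le s\le t$ and all $u\in\mathbb R^p$ with $\|u\|^2\le e^\beta$,
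$$\tilde L_{s,t}-L_{s,t}(u)\le p\ln\Big(1+\frac{L_{s,t}(u)}p\Big)+p\beta+2j\,\mathbf 1\{s>0\}+5\epsilon U+C_\epsilon p. \tag{12}$$

Let $\sigma_0$ be the first start in $[s,t]$. The loss before it is at most $\epsilon p\beta+5p$. If there is no such start, this bound covers the whole interval and proves (12). Otherwise, choose the start $\sigma\in[s,t]$ maximizing
$$\tilde L_{\sigma,t}-L_{\sigma,t}(u)+2\ln\pi(\sigma).$$
For every start $t'\in[\sigma,t]$, maximality gives $\tilde L_{\sigma,t'}-L_{\sigma,t'}(u)\ge-2j$. Since $\lambda\|u\|^2\le p$, the start $\sigma$ is relevant at every merge on its path up to time $t$.

Let $E$ be the loss of this path on $(\sigma,t]$, and put $L'=L_{\sigma,t}(u)$. Maximality and (9) give
$$\tilde L_{\sigma_0,t}-L_{\sigma_0,t}(u)\le E-L'+2\ln(1/\pi(\sigma_0)). \tag{13}$$
We bound $E$ by summing the two terms of (3).

For the first term, let $S_\tau$ be the sum of $\gamma(x-\mu)^2$ along the path up to time $\tau$. Its current filter satisfies
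$$S_\tau+\|w-c\|_P^2\le Q_{\sigma,\tau}(w)+\Delta\qquad\text{for all }w, \tag{14}$$
where $\Delta$ is the sum of $3C_1U\ell^{-2}$ over the merges so far. Indeed, (14) holds at creation, and (2) preserves it. At a merge, (14) gives $S_\tau\le\min Q_{\sigma,\tau}+\Delta$, and adding (11) restores (14) for the new filter.

For the second term, compare the path with the unmerged filter started at $\sigma$, whose quantities are $\gamma^0,h^0$. By (10), $P\preceq B_{\sigma,\tau}$ at all times. The nonnegative quantity $\ln\det B_{\sigma,\tau}-\ln\det P$ starts at zero. Each sample decreases it by
$$\ln(\gamma^0/\gamma)\ge h-h^0\ge0,$$
and each merge resets it to at most $3U\ell^{-2}$. Hence $\sum(h-h^0)$ is at most the sum of $3U\ell^{-2}$ over the merges.

The $r$th merge on the path forms a group of $2^r$ starts, so it has $\ell\ge\ell_0+r$. Consequently
$$\Delta+\sum(h-h^0)\le(3+3C_1)U\sum_{r\ge1}(\ell_0+r)^{-2}\le\epsilon U .$$
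Now (3), (14), and Lemma 1 give
$$E\le L'+Y+p\ln(2+E/p),\qquad Y=p\beta+3p+\epsilon U .$$
From $\ln(2+z)\le1+z/2$ we first get $E\le2(L'+Y+p)$. Substituting this into the logarithm gives
$$E-L'\le Y+p\ln(1+L'/p)+p\ln(4+2Y/p).$$
The last term is at most $\epsilon Y+C_\epsilon p$. Moreover,
$$2\ln(1/\pi(\sigma_0))\le2j\,\mathbf 1\{s>0\}+\epsilon p\beta+C_\epsilon.$$
Inserting these bounds in (13) and adding the loss before $\sigma_0$ proves (12).

**Step 6: The final algorithm.** Combine the algorithms $\mathcal A_j$, $j\in\mathcal G$, by (5) and (6) with $\alpha=0$. Algorithm $\mathcal A_j$ joins with weight $1/(2j^2)$ when the combined algorithm's loss first reaches $\epsilon j$. It is then brought up to date on the stored data. The total weight stays below one. Hence, whether or not $\mathcal A_j$ has joined, the combined loss exceeds that of $\mathcal A_j$ by at most
$$\epsilon j+4+2\ln(2j^2)\le2\epsilon j+C_\epsilon . \tag{15}$$

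Fix a competitor, and let $\Lambda$ denote the sum over segments inside the braces of (1). For segment $i$, choose a diagram with
$$p_i\le p\le(1+\epsilon)p_i,\qquad \ln(1+\|w_i\|^2)\le\beta\le(1+\epsilon)\big(1+\ln(1+\|w_i\|^2)\big),$$
and pad $w_i$ with zeros. Summing (12) gives, for $\mathcal A_j$,
$$(1-\alpha)\hat L_{0,n}\le L+(1+C\epsilon)\Lambda+2kj+5\epsilon(k+1)j+C_\epsilon\sum_ip_i. \tag{16}$$

Let $k'=\max\{k,1\}$ and $N=\lceil\ln((1+L/k')/\epsilon)\rceil$. Choose $j\in\mathcal G\cap[N,(1+\epsilon)N]$. Then
$$\alpha\le\epsilon,\qquad \alpha L\le k',\qquad j\le(1+\epsilon)\ln(1+L/k')+C_\epsilon .$$
Multiply (16) by $(1-\alpha)^{-1}\le1+2\alpha$ and add (15). For $k\ge1$, this gives (1) with factor $1+C\epsilon$. For $k=0$, use also $\ln(1+L)\le\Lambda$. ∎

We next show that both coefficients in (1) are necessary, even for prediction and for growing orders. The argument follows the information-theoretic pattern of Merhav's bound for piecewise stationary sources [20].

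**Theorem 2:** *Let $p\ge1$, $k\ge0$, and $m\ge3$ be integers, and let $n=(k+1)m$. For every deterministic sequential predictor, there are $x\in\{-1,1\}^n$ and a competitor with $k$ transitions, $p_i=p$, $\|w_i\|\le1$, and $L\le n$, such that*
$$R\ge(k+1)p\ln(m/p)+2k\ln m-C(k+1)p\ln\ln m. \tag{17}$$

For such competitors, concavity bounds (1) by
$$(1+\epsilon)\big[(k+1)p\ln(1+m/p)+2k\ln m\big]+C_\epsilon(k+1)p .$$
The two bounds therefore agree within a factor $1+\epsilon+o(1)$, uniformly in $k$, when $\ln(m/p)/\ln\ln m\to\infty$.

*Proof of Theorem 2:* The best competitor in the stated class has $L\le n$, because the zero vector is allowed. Choosing $x[t]$ opposite in sign to the prediction forces $R\ge0$. By enlarging $C$, we may therefore assume that $m$ is large and $m\ge p\ln^2m$.

*A random sequence.* Put $\theta=(\ln m)^{-1/2}$ and $\rho=(\ln m)^{-3/2}$. Let $\Omega$ consist of the vectors in $[-\rho/\sqrt p,\rho/\sqrt p]^p$ whose frequency response has modulus at most $1/4$. Hoeffding's inequality on a grid of $m^2$ frequencies shows that $\Omega$ occupies at least half of the cube. The grid suffices because the response is $p^{3/2}$-Lipschitz.

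Independently, draw $v_0,\ldots,v_k$ uniformly from $\Omega$, and draw $t_i$ uniformly from $\{im,\ldots,im+\lfloor m/4\rfloor-1\}$ for $1\le i\le k$. Let $\Xi$ denote all these parameters. Let $w_i$ be $v_i$ with $2\rho(-1)^i$ added to its first coordinate. On segment $i$, draw $x[t]\in\{-1,1\}$ with conditional mean
$$a[t]=2\rho(-1)^ix[t-1]+\psi(z[t]),\qquad z[t]=v_i^T\vec y[t],$$
where $\psi$ clips to $[-\theta/2,\theta/2]$. Thus $|a[t]|\le\theta$.

*Clipping is negligible.* In vector form, $x=\nu+W_0x+\psi(W_1x)$, where $z=W_1x$ and $\nu=x-a$ is a martingale difference sequence given $\Xi$. We have $\|W_0\|\le2\rho$. Each sample enters the regressors of at most two segments, so $\|W_1\|\le\sqrt2/4$. The two norms sum to at most $1/2$.

Put $\tilde x=(I-W_0-W_1)^{-1}\nu$ and $\tilde z=W_1\tilde x$. Since $\psi$ is $1$-Lipschitz, subtracting the equations for $x$ and $\tilde x$ gives $\|x-\tilde x\|\le2\|\tilde z-\psi(\tilde z)\|$. The map $z\mapsto z-\psi(z)$ is also $1$-Lipschitz, so
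$$\|z-\psi(z)\|\le2\|\tilde z-\psi(\tilde z)\|.$$
The rows of $W_1(I-W_0-W_1)^{-1}$ have norm at most $2\rho$. Azuma's inequality gives $\Pr(|\tilde z[t]|>u)\le2e^{-u^2/(32\rho^2)}$. Integrating over $u\ge\theta/2$ yields, for large $m$,
$$\mathbb E\|z-\psi(z)\|^2\le k+1. \tag{18}$$
So the competitor's expected loss exceeds $\mathbb E\|x-a\|^2$ by at most $k+1$.

*Reduction to information.* The divergence between two sign variables with means $a,a'\in[-\theta,\theta]$ is at most $(a-a')^2/(2(1-\theta^2))$. The conditional mean given the past minimizes expected squared error. The chain rule and independence of the parameters therefore give
$$\mathbb ER\ge2(1-\theta^2)I(\Xi;x)-(k+1), \tag{19}$$
$$I(\Xi;x)\ge\sum_{i=0}^kI(w_i;x)+\sum_{i=1}^kI(t_i;x\mid w_0,\ldots,w_k).$$

*The coefficients.* The last $M=\lfloor m/2\rfloor$ times of $(im,(i+1)m]$ always lie in segment $i$. On these times, form $Q$, $B$, and the minimizer $c$, with $\lambda=1$. Then $\|w_i-c\|_B^2=Q(w_i)-\min Q$. No sequential predictor has smaller expected loss than $a[t]$. Hence (4) and (18) bound the average over $i$ of $\mathbb E\|w_i-c\|_B^2$ by $p\ln m+2$.

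Gram–Schmidt orthogonalization gives $\det B=\prod_{r=1}^pF_r$. Here $F_r-1\in[0,M]$ is the minimum penalized loss in predicting $x[t-r]$ from $x[t-r-1],\ldots,x[t-p]$ over these times. Applying (4) to that prediction problem gives
$$\mathbb E(F_r-1)\ge(1-\theta^2)M-p\ln m\ge M(1-C/\ln m).$$
By concavity, $\ln F_r\ge(F_r-1)M^{-1}\ln(1+M)$. It follows that $\mathbb E\ln\det B\ge p\ln m-Cp$.

The conditional differential entropy of $w_i$ given $x$ is at most its cross-entropy with the Gaussian of mean $c$ and covariance $(\ln m)B^{-1}$, which is
$$\frac p2\ln(2\pi\ln m)-\frac12\mathbb E\ln\det B+\frac{\mathbb E\|w_i-c\|_B^2}{2\ln m}.$$
Its prior entropy is at least $p\ln(2\rho/\sqrt p)-\ln2$. Subtracting and summing,
$$2\sum_iI(w_i;x)\ge(k+1)p\big[\ln(m/p)-C\ln\ln m\big]. \tag{20}$$

*The transition times.* Condition on all coefficients and on $x[1],\ldots,x[im]$. Consider the laws of the next $\lfloor m/4\rfloor$ samples under two values $\tau<\tau'$ of $t_i$. For $t\in(\tau,\tau']$, flipping $x[t-1]$ changes the difference of the two conditional means by at least $8\rho-4\rho$. For one value of $x[t-1]$, the means therefore differ by at least $2\rho$.

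Each sign has conditional probability at least $1/4$. The Bhattacharyya coefficient of sign variables with means $a,a'$ is at most $1-(a-a')^2/8$. Grouping times in pairs bounds the coefficient of the two laws by
$$(1-\rho^2/8)^{\lfloor(\tau'-\tau)/2\rfloor}.$$
By a union bound, maximum likelihood locates $t_i$ to within $\ln^5m$, except with probability at most $1/m$. Fano's inequality now gives
$$I(t_i;x\mid w_0,\ldots,w_k)\ge\ln m-C\ln\ln m .$$
Together with (19), (20), and $\theta^2=1/\ln m$, this proves (17) in expectation, and hence for some sequence. ∎

### A. Algorithmic Description

We now prove the operation counts in Theorem 1.

**Number of filters.** Up to time $n$, only values $j,\beta\le4n/\epsilon$ and $p\le n$ are used. There are thus $O_\epsilon(\log^3n)$ diagrams in all. Each holds at most $\ell$ auxiliary filters, one for each power of two.

To count main filters, consider a diagram after the merges at $t=s_N$. The function $s\mapsto\ln\det B_{s,t}$ is nonincreasing, with total decrease at most $p\ln(1+t/\lambda)\le p\beta\ell$. So at most $\ell^7$ dyadic intervals of any one size violate (7).

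The parent interval of a group must either violate (7) or extend beyond $N$. Otherwise, a smallest group inside that parent could be merged with its sibling. There are at most $\ell$ sizes, and at most one parent of each size extends beyond $N$. Hence there are at most $2\ell(\ell^7+1)$ groups. Each start requires $O(\ell^8)$ tests and merges.

For arbitrary vector regressors there are only $O_\epsilon(\log^2n)$ diagrams. Store the cumulative correlations at the starts. An update then costs $O(p^2)$, and a test or merge costs $O(p^3)$. Starts are at least $p$ samples apart, which gives the second operation count.

For a tapped delay line, it remains to show that a test, a merge, and a block of $p$ outputs of one filter each cost $O(p\log^2(2p))$.

**Work between blocks.** Let $Z$ be the down-shift matrix. A *generator* of length $r$ for a $p\times p$ matrix $M$ is a factorization $M-ZMZ^T=G_1G_2^T$ with $r$ columns in each factor. Call $M$ *structured* if it is given by a generator of bounded length.

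We use the following standard results [21]–[23]. Sums and products of structured matrices, and their products with vectors, cost $O(p\log(2p))$. The determinant and inverse of a structured symmetric positive definite matrix cost $O(p\log^2(2p))$. The lengths of the output generators are bounded in terms of the input lengths alone.

Index entries from zero. For $i,i'\ge1$,
$$(A_{a,b})_{ii'}-(A_{a,b})_{i-1,i'-1}=y[a+1-i]\,y[a+1-i']-y[b+1-i]\,y[b+1-i'] .$$
Thus $A_{a,b}$ has a generator of length four, determined by its first column and the stored samples. That column and $r_{a,b}=\sum_{a<\tau\le b}x[\tau]\vec y[\tau]$ are differences of cumulative correlations. We compute these by FFT and store them at every multiple of $p$. The test (7) and the merge (8), including $c_{b,t}=B_{b,t}^{-1}r_{b,t}$, therefore have the required cost.

A filter last created or merged at time $s$, with value $(c_0,P_0)$, has at a later block boundary $t$ the value
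$$P=P_0+A_{s,t},\qquad c=P^{-1}(P_0c_0+r_{s,t}).$$
We recompute it from this formula in each block. Formula (8) uses only the data and not the filters it replaces. Generator lengths therefore stay bounded however many merges occur.

**Work within a block.** We use the generalized Schur algorithm [24] in divide-and-conquer form [25]. The computation is arranged, in the spirit of relaxed power series arithmetic [26], so that no sample is read early. Displacement methods for block RLS appear in [14].

Write $x_i,y_i,\vec y_i$ for the data at time $t+1+i$, where $0\le i<p$. With $\Sigma=P^{-1}$, define
$$\Gamma_{ii'}=\delta_{ii'}+\vec y_i^T\Sigma\vec y_{i'},\qquad e_i=x_i-c^T\vec y_i .$$
By the Sherman–Morrison formula, one step of Gaussian elimination on $(\Gamma,e)$ produces the same pair for the updated filter and the remaining samples. The $i$th pivot is therefore $1/\gamma_i$, and the corresponding right-hand side is $x_i-\mu_i$.

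Let $\bar y_i$ be the regressor of order $p+1$. For $i,i'\ge1$,
$$\Gamma_{ii'}-\Gamma_{i-1,i'-1}=\bar y_i^T\big[\operatorname{diag}(\Sigma,0)-\operatorname{diag}(0,\Sigma)\big]\bar y_{i'}.$$
The bracketed matrix is $\Sigma-Z\Sigma Z^T$, bordered by one row and column obtained from the last column of $\Sigma$. We can therefore write it as $MJ_0M^T$, where $J_0$ is symmetric and of bounded size. It follows that
$$\Gamma-Z\Gamma Z^T=GJG^T$$
with $J$ symmetric and of bounded size. The columns of $G$ are the sequences $\bar y_i^TM$ with their initial entries set to zero, the first column of $\Gamma$, and the unit impulse.

Once $y_0$ is known, so is $J$, and each column of $[G\ e]$ is a known FIR filtering of the data plus a known sequence. Read the columns as power series in $\zeta$, and put $X_i=\sum_{l\ge0}(y_{i+l},x_{i+l})\zeta^l$. Then
$$V_0:=[G\ e]\equiv X_0H+F\pmod{\zeta^p},$$
where the polynomial matrices $H,F$ are computed by a bounded number of FFTs.

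To describe an elimination step, let $V_i(0)=(g,f)$, with $f$ scalar, and let $d=gJg^T$ be the pivot. Define
$$\Phi(\zeta)=I+(\zeta-1)\frac{Jg^Tg}{d},\qquad 
\Theta_i=\begin{bmatrix}\Phi(\zeta)&-Jg^Tf/d\\0&1\end{bmatrix},\qquad V_{i+1}=\zeta^{-1}V_i\Theta_i .$$
To verify this step, note that the current matrix has generating function $G(\zeta)JG(\omega)^T/(1-\zeta\omega)$ and first column $G(\zeta)Jg^T$. Direct multiplication gives $g\Phi(0)=0$ and
$$\Phi(\zeta)J\Phi(\omega)^T=J-(1-\zeta\omega)Jg^TgJ/d.$$
Hence $\zeta^{-1}G\Phi$ generates the Schur complement. The last column of $\Theta_i$ performs the elimination on the right-hand side.

The following procedure assumes $V_i\equiv X_iH+F\pmod{\zeta^N}$. It processes $N$ samples and returns $\Theta_i\cdots\Theta_{i+N-1}$.

> **Run$(i,N,H,F)$**
>
> If $N=1$:
> 1. Read $y_i$ and compute $(y_i,0)H(0)+F(0)=(g,-\mu_i)$.
> 2. Output $\mu_i/(gJg^T)$, clipped to $[-1,1]$.
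> 3. Read $x_i$ and return $\Theta_i$.
>
> Otherwise, put $N_1=\lceil N/2\rceil$ and $N_2=N-N_1$:
> 1. Set $T_1=\mathrm{Run}(i,N_1,H\bmod\zeta^{N_1},F\bmod\zeta^{N_1})$.
> 2. The polynomial $X'=X_i\bmod\zeta^{N_1}$ is now known. Let $F'$ consist of coefficients $N_1,\ldots,N-1$ of $(X'H+F)T_1$.
> 3. Set $T_2=\mathrm{Run}(i+N_1,N_2,HT_1\bmod\zeta^{N_2},F')$.
> 4. Return $T_1T_2$.

The case $N=1$ is correct because $g$ and $\mu_i$ do not depend on $x_i$. The second recursive call satisfies the assumption because
$$\zeta^{N_1}V_{i+N_1}\equiv V_iT_1\equiv(X'H+F)T_1+\zeta^{N_1}X_{i+N_1}HT_1\pmod{\zeta^N}.$$
A call makes a bounded number of polynomial multiplications of degree $O(N)$. A block therefore costs $O(p\log^2(2p))$.

There are $O_\epsilon(\log^3n)$ diagrams, each with $O_\epsilon(\log^8n)$ filters, and each filter costs $O(\log^2n)$ amortized operations per sample. This completes the proof of Theorem 1. ∎

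## III. Switching Prediction With Unrestricted Coefficients

The regret first posed in [1] takes an infimum over all coefficient vectors, whereas the upper bound proved there includes a penalty on their norms. Removing this penalty for general regressors is studied in [27], [28]. For prediction, the algorithm of Theorem 1 needs no penalty.

**Theorem 3:** *If $y[t]=x[t-1]$, the algorithm of Theorem 1 satisfies, for every competitor,*
$$R\le(1+\epsilon)\Big\{\sum_ip_i\ln(1+L_i/p_i)+2k\ln(1+L/k)\Big\}+C_\epsilon\sum_ip_i^2 .$$

Fix $p$ and $k$, and consider all sequences in $[-1,1]$, of any length, on which the best unrestricted competitor of order $p$ with $k$ transitions has loss at most $L$. Theorems 2 and 3 show that the min–max regret over these sequences is
$$\big((k+1)p+2k+o(1)\big)\ln L\qquad(L\to\infty).$$

*Proof of Theorem 3:* We show that, for every $w\in\mathbb R^p$ and every interval with $t-s>5p$, there is $w'\in\mathbb R^p$ with
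$$\|w'\|\le4^p,\qquad L_{s,t-5p}(w')\le L_{s,t}(w)+2. \tag{21}$$

Factor the error filter $1-\sum_{i=1}^pw_i\zeta^i$, whose coefficients here are the entries of $w$, as $\prod_i(1-\rho_i\zeta)$. Let $a_0$ be the product of the factors with $|\rho_i|\le3$. It is real, has constant term one, and has absolute coefficient sum at most $4^p$. Take it as the error filter of $w'$. If no factor was removed, (21) is immediate.

Otherwise, let $d\ge1$ factors be removed, and put $a_1=\prod(\zeta-1/\rho_i)$ over those factors. Set $x$ to zero after time $t$, and define the convolutions $u=a_0*x$ and $f=a_1*u$. Then $|f|\le4^p$ everywhere. Also, $f$ is the error sequence of $w$ multiplied by a constant of modulus at most $3^{-d}$.

Expand $1/a_1=\sum_{i\ge d}b_i\zeta^{-i}$. The geometric series give
$$\sum_i|b_i|\le(3/2)^d,\qquad \sum_i2^i|b_i|\le6^d,\qquad u[\tau]=\sum_ib_if[\tau+i].$$
Consider $s<\tau\le t-5p$. The terms with $\tau+i\le t$ contribute a sequence of Euclidean norm at most $2^{-d}\sqrt{L_{s,t}(w)}$. The other terms contribute at most $24^p2^{-(t-\tau+1)}$ at time $\tau$, and hence a sequence of norm at most one. Therefore
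$$L_{s,t-5p}(w')\le\Big(\tfrac12\sqrt{L_{s,t}(w)}+1\Big)^2\le L_{s,t}(w)+2,$$
which proves (21).

In Step 6, apply (12) with $w_i'$ to segment $i$ without its last $5p_i$ samples. The omitted samples cost at most $20p_i$, and this also covers segments no longer than $5p_i$. Since $p_i\ln(1+\|w_i'\|^2)\le3p_i^2$, the rest of Step 6 gives the theorem. ∎

## IV. Conclusion

For bounded tapped-delay-line data, one sequential algorithm competes with all segmentations and all filter orders at a polylogarithmic amortized number of exact real operations per sample. Its regret grows with the logarithm of the competitor's loss, independently of the data length. The coefficients of its parameter and transition costs are within a factor $1+\epsilon$ of the best possible.

It remains open to obtain these guarantees in finite precision, with a worst-case cost per sample, or with a practical power of the logarithm. We also do not know whether the term $p_i^2$ in Theorem 3 can be reduced to $p_i$.
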